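\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCO}{\mathcal{ALCO}}
\newcommand{\LA}{\mathcal{L}_{\mathsf{Ag}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Cfive}{\mathit{C5}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\Nec}{\mathit{Nec}}
\newcommand{\AM}{\mathit{AM}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\title{Common Knowledge of Abstract Groups\\ by Type Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

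\begin{document}
\maketitle

\begin{abstract}
  Abstract-group epistemic logic (AGEL) expresses common knowledge in
  groups that are defined by formulae of a separate agent logic. Humml
  and Schr\"oder proved that AGEL is \ExpTime-complete when the agent
  logic is a fragment of the full $\mu$-calculus. We give a short proof
  of this theorem, obtaining the upper bound by type elimination over
  the subformulae of the input. The same construction shows that their
  axiom system is complete, relative to validity in the agent logic,
  whenever any finitely many satisfiable agent formulae can be realized
  in one agent model. This hypothesis is weaker than theirs, and it is
  necessary. The construction also lowers their doubly exponential
  bound on the number of worlds to~$2^n$ for formulae of length~$n$.
\end{abstract}

\section{Introduction}

Common knowledge is always the knowledge of some group, and a group is
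often easier to describe than to list. One can say that the right-of-way
rules are common knowledge among licensed pilots without being able to
name a single pilot. \emph{Abstract-group epistemic logic} (AGEL), due to
\citet{HS23}, formalizes such statements as $C_\psi\phi$. Here the group
is defined by a formula~$\psi$ of an \emph{agent logic}, for instance the
description logic~$\ALC$.

The main theorem on AGEL says that satisfiability is \ExpTime-complete
if the agent logic is a fragment of the full $\mu$-calculus. The
obstacle to the upper bound is that a formula can distinguish
exponentially many kinds of agents. Humml and Schr\"oder get around it
by encoding agents, worlds and (agent, world)-pairs in one structure,
expressing common knowledge by fixpoints and converse, and invoking the
automata-theoretic decision procedure of \citet{Vardi98}. For
completeness and bounded models they use a second construction, which
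passes through a canonical pseudo-model. It adds a modality for each
kind of agent to the closure of the input formula, and so yields a
doubly exponential bound on the number of worlds.

We replace both constructions by one elementary procedure. The
observation behind it is that the kinds of agents are needed only as
labels of edges, and need not be mentioned inside worlds. A world is
just a set of subformulae of the input, and an agent cannot tell two
such sets apart if they agree on the subformulae $C_\psi\phi$ for the
groups~$\psi$ that she belongs to. We delete every set that denies some
$C_\psi\phi$ but cannot reach a counterexample. Two short lemmas show
that this decides satisfiability, provided that the satisfiable kinds of
agents can coexist in one agent model. The only reasoning left to the
agent logic is satisfiability of Boolean combinations of group
descriptions. Thus Vardi's theorem plays no part in the treatment of
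common knowledge, and is not needed at all for agent logics such
as~$\ALC$.

The same two lemmas give models with at most $2^n$ worlds, where $n$ is
the length of the input. Under the proviso above, completeness (relative
to validity in the agent logic) follows by checking that the axioms
refute each deleted set. This needs no enlarged closure, maximal
consistent sets, pseudo-models or existence lemma. The original proof of
the lower complexity bound is already short, and we reproduce it for two
agents.

\subsubsection*{Related Work}

The logic, the axiom system and the results that we reprove are those of
\citet{HS23}. Our profiles generalize the truth valuations that serve as
agents in their Remark~7, where they are used in a translation of
exponential size. \citet{BS23} place the semantics of AGEL in a general
framework for structured groups.

Type elimination goes back to \citet{Pratt79}, and was applied to common
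knowledge by \citet{HM92}. The work closest to our upper bound is that
of \citet{HSh04}, who give complete axiomatizations and exponential-time
decision procedures for a fixed family of possibly infinite groups. The
idea of accessing groups only through an oracle for their Boolean
combinations is theirs. Their language also has `everyone knows'
operators, which over equivalence relations can count agents, so their
oracle must answer questions about cardinalities. In AGEL, emptiness
tests suffice. For a fixed finite set of agents, \citet{RZ22} obtain an
optimal decision procedure from cyclic proofs and parity games.

The remaining ingredients are also classical. Relating sets that agree
on their modal formulae is the usual filtration for~$S5$. Proving
completeness by refuting the states that a decision procedure deletes is
the method of \citet{EH85}. Applying induction to the disjunction of a
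set of reachable states is familiar from \citet{KP81}, and is used by
Humml and Schr\"oder as well. Our lemma on stable formulae is close in
spirit to the axiom of \citet{HP20}, which expresses induction in terms
of `knowing whether'. The contribution here is to show that for AGEL
these tools work on the bare set of subformulae, however many kinds of
agents there are.

\section{Abstract-Group Epistemic Logic}

We first recall the definitions of \citet{HS23}.

\paragraph{Syntax}
The \emph{agent logic} $\LA$ has a set of \emph{agent formulae} that
contains a supply of \emph{agent atoms} and is closed under the Boolean
connectives. The \emph{(world) formulae} of AGEL are given by
\[
  \phi,\chi ::= \bot \mid p \mid \neg\phi \mid \phi\land\chi
  \mid C_\psi\phi ,
\]
where $p$ ranges over \emph{world atoms} and the \emph{index}~$\psi$
over agent formulae. The length of a formula includes the lengths of its
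indices. Empty conjunctions and disjunctions are $\top$ and~$\bot$,
respectively.

\paragraph{Semantics}
The agent logic specifies a class of \emph{agent models}. An agent
model~$\A$ has a set of \emph{agents} and a satisfaction relation
$\A,a\models\psi$ that treats the Boolean connectives classically. It is
assumed that every valuation of the agent atoms on a set arises from an
agent model on that set. An agent formula is \emph{satisfiable} if it
holds at some agent of some agent model, and \emph{valid} if its
negation is not satisfiable.

A \emph{model} $\M=(X,\A,V,\sim)$ of AGEL has a set~$X$ of worlds, an
agent model~$\A$, a set $V(p)\subseteq X$ for each world atom~$p$, and
an equivalence relation~$\sim_a$ on~$X$ for each agent~$a$ of~$\A$. Let
$\sim_\psi$ be the reflexive-transitive closure of the union of those
$\sim_a$ with $\A,a\models\psi$. This is again an equivalence relation.
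Atoms and Boolean connectives are interpreted as usual, and
\[
  \M,x\models C_\psi\phi \quad\text{iff}\quad
  \M,y\models\phi \text{ for all $y$ with } x\sim_\psi y .
\]
A world formula is \emph{satisfiable} if it holds at some world of some
model, and \emph{valid} if its negation is not satisfiable.

We isolate one structural property of agent logics.

\begin{definition}[Joint models]
  The agent logic has the \emph{joint model property} if for any
  finitely many satisfiable agent formulae there is one agent model in
  which each of them holds at some agent.
\end{definition}

This covers both settings considered by Humml and Schr\"oder. For
complexity, they take $\LA$ to be a \emph{fragment of the full
$\mu$-calculus}: agent formulae are closed formulae of the modal
$\mu$-calculus with converse, and agent models are arbitrary Kripke
structures. For completeness and bounded models, they assume the
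\emph{filtered model property}: for every finite subformula-closed
set~$F$ of agent formulae, there is an agent model in which $F$
distinguishes any two agents and every satisfiable subset of~$F$ holds
at some agent.

\begin{lemma}\label{lem:joint}
  Fragments of the full $\mu$-calculus have the joint model property.
  So do agent logics with the filtered model property, and for these
  the joint model can be taken finite.
\end{lemma}
\begin{proof}
  In the first case, choose a model for each formula and take the
  disjoint union. Truth is preserved, since the inclusion of each
  summand is a bisimulation for all programs and their converses. In
  the second case, let $F$ be the subformula closure of the given
  formulae. The associated model realizes each of them and has at most
  $2^{|F|}$ agents.
\end{proof}

\section{Complexity}

\subsection{Lower Bound: Reduction from Two-Agent Epistemic Logic}

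Two-agent epistemic logic with common knowledge is interpreted over
Kripke structures with two equivalence relations $R_1,R_2$. Its
modalities $K_1$, $K_2$ and~$C$ are the boxes for $R_1$, $R_2$ and
$(R_1\cup R_2)^*$. Its satisfiability problem is \ExpTime-hard
\citep{HM92,FHMV95}.\footnote{These sources also allow an operator
$E\phi$ equivalent to $K_1\phi\land K_2\phi$. It can be removed in
polynomial time: working from the inside out, replace $E\phi$ by
$K_1r\land K_2r$ for a fresh atom~$r$, and conjoin
$C(r\leftrightarrow\phi)$ to the whole formula.}

\begin{theorem}[Lower complexity bound]\label{thm:lower}
  Satisfiability in AGEL is \ExpTime-hard.
\end{theorem}
\begin{proof}
  Following \citet{HS23}, take agent atoms $q_1,q_2$ and replace $K_i$
  by $C_{q_i}$ and $C$ by $C_{q_1\lor q_2}$. In every AGEL model, the
  relations $R_i={\sim_{q_i}}$ are equivalences and
  ${\sim_{q_1\lor q_2}}=(R_1\cup R_2)^*$. Conversely, every pair of
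  equivalences $R_1,R_2$ arises in this way: take agents $1,2$, let
  $q_i$ hold just at~$i$, and put ${\sim_i}=R_i$. So a formula is
  satisfiable iff its translation is.
\end{proof}

\subsection{Upper Bound: Type Elimination}

Fix a formula~$\rho$ of length~$n$. Let $\Sigma$ be the set of its world
subformulae and $\Psi$ the set of its indices, so that
$|\Sigma|,|\Psi|\le n$.

\begin{definition}[Types and profiles]
  A \emph{type} is a set $\Gamma\subseteq\Sigma$ such that
  $\bot\notin\Gamma$ and, for all formulae $\neg\phi$, $\phi\land\chi$
  and $C_\psi\phi$ in~$\Sigma$,
  \[
    \neg\phi\in\Gamma\Leftrightarrow\phi\notin\Gamma,\qquad
    \phi\land\chi\in\Gamma\Leftrightarrow\phi,\chi\in\Gamma,\qquad
    C_\psi\phi\in\Gamma\Rightarrow\phi\in\Gamma .
  \]
  A \emph{profile} is a set $t\subseteq\Psi$. It determines a set of
  formulae and an equivalence relation on types:
  \[
    \Sigma_t=\{C_\psi\phi\in\Sigma\mid\psi\in t\},\qquad
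    \Gamma\approx_t\Delta \ \text{ iff }\
    \Gamma\cap\Sigma_t=\Delta\cap\Sigma_t .
  \]
\end{definition}

Each world~$x$ of a model has a type
$\tp(x)=\{\phi\in\Sigma\mid\M,x\models\phi\}$, and each agent~$a$ has a
profile $\{\psi\in\Psi\mid\A,a\models\psi\}$.

\begin{definition}[Elimination]
  Fix a set~$P$ of profiles. For a set~$W$ of types, the
  \emph{$\psi$-component} of $\Gamma\in W$ consists of the types
  reachable from~$\Gamma$ within~$W$ by zero or more steps $\approx_t$
  with $\psi\in t\in P$. We call $\Gamma$ \emph{defective} in~$W$ if
  there is $C_\psi\phi\in\Sigma\setminus\Gamma$ such that every type in
  the $\psi$-component of~$\Gamma$ contains~$\phi$.

  \emph{Elimination over~$P$} starts with the set~$W$ of all types. As
  long as $W$ has a defective type, it deletes the first such type in
  some fixed order. We write $W_P$ for the final set.
\end{definition}

Types of actual worlds survive this procedure, and the survivors form a
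model:

\begin{lemma}[Survival Lemma]\label{lem:survival}
  If all agents of a model~$\M$ have their profiles in~$P$, then
  $\tp(x)\in W_P$ for every world~$x$ of~$\M$.
\end{lemma}
\begin{proof}
  If $x\sim_a y$ and $a$ has profile~$t$, then $x$ and~$y$ have the same
  $\sim_\psi$-class for every $\psi\in t$, so
  $\tp(x)\approx_t\tp(y)$. Now suppose that the current set~$W$ still
  contains the types of all worlds, and let
  $C_\psi\phi\in\Sigma\setminus\tp(x)$. Some path of steps by agents
  satisfying~$\psi$ leads from~$x$ to a world~$y$ with
  $\phi\notin\tp(y)$. Applying $\tp$ to this path shows that $\tp(y)$
  lies in the $\psi$-component of $\tp(x)$. So no $\tp(x)$ is defective
  in~$W$, and none is deleted in the next step.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
  Let $P$ be the set of profiles of the agents of an agent model~$\A$.
  Then there is a model $\M=(W_P,\A,V,\sim)$ such that for all
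  $\Gamma\in W_P$ and $\phi\in\Sigma$,
  \[
    \M,\Gamma\models\phi\quad\text{iff}\quad\phi\in\Gamma .
  \]
\end{lemma}
\begin{proof}
  Put $V(p)=\{\Gamma\in W_P\mid p\in\Gamma\}$. For an agent~$a$ with
  profile~$t$, let $\sim_a$ be the restriction of $\approx_t$ to~$W_P$.
  For $\psi\in\Psi$, the $\sim_\psi$-classes are then the
  $\psi$-components. We use induction on formulae; atoms and Boolean
  connectives are immediate. If $C_\psi\phi\in\Gamma$, then every type
  in the $\psi$-component of~$\Gamma$ contains $C_\psi\phi$, by the
  definition of~$\approx_t$, and hence contains~$\phi$. If
  $C_\psi\phi\in\Sigma\setminus\Gamma$, then some type in that component
  omits~$\phi$, as $\Gamma$ is not defective. In both cases the
  inductive hypothesis for~$\phi$ gives the claim.
\end{proof}

It remains to choose~$P$. An agent has profile~$t$ iff she satisfies
\[
  \widehat t=\bigwedge_{\psi\in t}\psi\ \land
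  \bigwedge_{\psi\in\Psi\setminus t}\neg\psi .
\]
Let $S$ be the set of profiles~$t$ such that $\widehat t$ is
satisfiable. Every agent of every agent model has her profile in~$S$.
Under the joint model property, some agent model realizes all profiles
in~$S$, so \emph{both lemmas apply with $P=S$}.

\begin{theorem}[Upper complexity bound]\label{thm:upper}
  If $\LA$ has the joint model property and its satisfiability problem
  is in \ExpTime, then satisfiability in AGEL is in \ExpTime.
\end{theorem}
\begin{proof}
  By Lemmas~\ref{lem:survival} and~\ref{lem:truth}, $\rho$ is
  satisfiable iff it belongs to some type in~$W_S$. Computing~$S$ takes
  at most $2^n$ satisfiability tests on agent formulae of length~$O(n)$.
  Elimination then takes time $2^{O(n)}$: there are at most $2^n$
  deletions, and each search for a defective type computes the
  connected components of at most~$n$ graphs on at most $2^n$ vertices,
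  where adjacency is tested by going through at most $2^n$ profiles.
\end{proof}

Satisfiability of closed formulae of the full $\mu$-calculus is in
\ExpTime{} \citep{Vardi98}. With Lemma~\ref{lem:joint} and
Theorem~\ref{thm:lower}, we obtain the main theorem of
\citet[Corollary~10]{HS23}.

\begin{corollary}[Complexity of AGEL]
  Over any agent logic that is a fragment of the full $\mu$-calculus,
  satisfiability in AGEL is \ExpTime-complete.
\end{corollary}

\begin{remark}
  Vardi's theorem was used only to test agent formulae for
  satisfiability. No proof can avoid that task, since an agent
  formula~$\psi$ is satisfiable iff $p\land\neg C_\psi p$ is.
\end{remark}

\section{Completeness and Bounded Models}

The system $\Cfive$ of \citet{HS23} extends propositional tautologies and
modus ponens by
\begin{align*}
  &(K) && C_\psi(\phi\to\chi)\to(C_\psi\phi\to C_\psi\chi)\\
  &(T) && C_\psi\phi\to\phi\\
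  &(4) && C_\psi\phi\to C_\psi C_\psi\phi\\
  &(5) && \neg C_\psi\phi\to C_\psi\neg C_\psi\phi\\
  &(\bot) && \phi\to C_\bot\phi\\
  &(\Ind) && C_{\psi\lor\gamma}\bigl(\phi\to(C_\psi\phi\land C_\gamma\phi)\bigr)
             \to(\phi\to C_{\psi\lor\gamma}\phi)\\
  &(\Nec) && \text{from $\phi$ infer $C_\psi\phi$}\\
  &(\AM) && \text{from $\gamma\to\psi$ infer $C_\psi\phi\to C_\gamma\phi$.}
\end{align*}
The premise of $(\AM)$ is an agent formula, and we require it to be
valid. If $\LA$ has a sound and complete axiomatization, as Humml and
Schr\"oder assume, this is the same as requiring it to be derivable. We
write $\vdash\phi$ for derivability in~$\Cfive$. By $(K)$ and $(\Nec)$,
each $C_\psi$ is provably monotone and preserves finite conjunctions.

\begin{theorem}[Soundness]\label{thm:sound}
  Every derivable formula is valid.
\end{theorem}
\begin{proof}
  The axioms $(K)$, $(T)$, $(4)$, $(5)$ and the rule $(\Nec)$ hold for
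  the box of any equivalence relation. For $(\bot)$ and $(\AM)$, note
  that $\sim_\bot$ is equality, and that
  ${\sim_\gamma}\subseteq{\sim_\psi}$ if $\gamma\to\psi$ is valid. If
  the antecedent of $(\Ind)$ holds at~$x$, then within the
  $\sim_{\psi\lor\gamma}$-class of~$x$, every step by an agent
  satisfying $\psi$ or~$\gamma$ preserves~$\phi$. So if $\phi$ holds
  at~$x$, it holds throughout that class.
\end{proof}

Call a formula $\phi$ \emph{$\psi$-stable} if
$\vdash\phi\to C_\psi\phi$. The axioms translate into closure properties
of stability.

\begin{lemma}[Stability]\label{lem:stable}\leavevmode
  \begin{enumerate}
  \item[(a)] The $\psi$-stable formulae are closed under provable
    equivalence and Boolean combinations.
  \item[(b)] If $\gamma\to\psi$ is valid, then $C_\psi\phi$ is
    $\gamma$-stable.
  \item[(c)] If $\psi\to\gamma_1\lor\dots\lor\gamma_k$ is valid, where
    $k\ge0$, and $\phi$ is $\gamma_i$-stable for all~$i$, then $\phi$ is
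    $\psi$-stable.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) Provable equivalence and finite conjunctions are handled by $(K)$
  and $(\Nec)$. If $\phi$ is $\psi$-stable, then by $(T)$, $\neg\phi$ is
  provably equivalent to $\neg C_\psi\phi$, which is $\psi$-stable
  by~$(5)$.

  (b) Combine $(4)$ with
  $\vdash C_\psi C_\psi\phi\to C_\gamma C_\psi\phi$, which holds
  by~$(\AM)$.

  (c) Every formula is $\bot$-stable by $(\bot)$. A formula that is both
  $\gamma$-stable and $\gamma'$-stable is $(\gamma\lor\gamma')$-stable
  by $(\Nec)$ and $(\Ind)$. So $\phi$ is
  $(\gamma_1\lor\dots\lor\gamma_k)$-stable, and $(\AM)$ applies.
\end{proof}

We return to the fixed formula~$\rho$ and show that $\Cfive$ can follow
the elimination over~$S$. For $\Gamma\subseteq\Sigma$, put
$\widehat\Gamma=\bigwedge_{\phi\in\Gamma}\phi\land
\bigwedge_{\phi\in\Sigma\setminus\Gamma}\neg\phi$.

\begin{lemma}[Covering Lemma]\label{lem:cover}
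  At every stage~$W$ of the elimination over~$S$, we have
  $\vdash\bigvee_{\Gamma\in W}\widehat\Gamma$.
\end{lemma}
\begin{proof}
  The formula $\bigvee_{\Gamma\subseteq\Sigma}\widehat\Gamma$ is a
  tautology. If $\Gamma$ is not a type, then $\vdash\neg\widehat\Gamma$
  by propositional reasoning and~$(T)$. So the claim holds initially.

  Suppose that it holds for~$W$, and that $\Gamma$ is defective in~$W$
  because of $C_\psi\phi$. It suffices to show
  $\vdash\neg\widehat\Gamma$. Let $D$ be the $\psi$-component
  of~$\Gamma$ in~$W$, and put
  $\delta=\bigvee_{\Delta\in D}\widehat\Delta$. We first show that
  $\delta$ is $\psi$-stable.

  Let $\psi\in t\in S$, and obtain $\delta_t$ from $\delta$ by keeping
  in each $\widehat\Delta$ only the conjuncts that come from members
  of~$\Sigma_t$. Since $D$ is a union of $\approx_t$-classes of~$W$, for
  each $\Theta\in W$ the formula $\widehat\Theta$ propositionally
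  implies $\delta\land\delta_t$ if $\Theta\in D$, and
  $\neg\delta\land\neg\delta_t$ otherwise. Hence
  $\vdash\delta\leftrightarrow\delta_t$, by the claim for~$W$. As
  $\delta_t$ is a Boolean combination of members of~$\Sigma_t$, parts
  (b) and~(a) of Lemma~\ref{lem:stable} show that $\delta$ is
  $\widehat t$-stable. The agent formula
  $\psi\to\bigvee_{t\in S,\ \psi\in t}\widehat t$ is valid, so $\delta$
  is $\psi$-stable by part~(c).

  Every type in $D$ contains~$\phi$, so $\vdash\delta\to\phi$. Since
  $\Gamma\in D$, we can therefore derive
  \[
    \widehat\Gamma\to\delta,\qquad \delta\to C_\psi\delta,\qquad
    C_\psi\delta\to C_\psi\phi .
  \]
  But $\neg C_\psi\phi$ is a conjunct of $\widehat\Gamma$, so
  $\vdash\neg\widehat\Gamma$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
  If $\LA$ has the joint model property, then every valid formula is
  derivable in~$\Cfive$.
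\end{theorem}
\begin{proof}
  If $\rho$ is valid, then every type in $W_S$ contains~$\rho$ by
  Lemma~\ref{lem:truth}. Hence $\vdash\rho$ by Lemma~\ref{lem:cover}.
\end{proof}

\begin{theorem}[Bounded models]\label{thm:bounded}
  Over any agent logic, a satisfiable formula of length~$n$ has a model
  with at most $2^n$ worlds. If $\LA$ has the filtered model property,
  then the set of agents can moreover be taken finite.
\end{theorem}
\begin{proof}
  Apply Lemmas~\ref{lem:survival} and~\ref{lem:truth}, with $P$ the set
  of profiles that occur in a given model. For the second claim, take
  $P=S$ and use a finite agent model realizing~$S$, as provided by
  Lemma~\ref{lem:joint}.
\end{proof}

By Lemma~\ref{lem:joint}, Theorems~\ref{thm:complete}
and~\ref{thm:bounded} contain the completeness and bounded model results
of \citet{HS23}.

\begin{remark}[Necessity of joint models]\label{rem:necessary}
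  The converse of Theorem~\ref{thm:complete} also holds. Suppose that
  $\gamma_1,\dots,\gamma_k$ are satisfiable but no agent model realizes
  them all. Then in every model some $\sim_{\gamma_i}$ is equality, so
  $\theta=\bigvee_i(p\to C_{\gamma_i}p)$ is valid. Now choose agents
  $a_i$ satisfying~$\gamma_i$, and evaluate agent formulae at each $a_i$
  in her own agent model. The semantics of world formulae and the proof
  of Theorem~\ref{thm:sound} apply to this collection of agents, since
  they need only that each agent respects the Boolean connectives and
  satisfies the valid agent formulae. Take two worlds that no $a_i$ can
  distinguish, with $p$ true at exactly one of them. Then $\theta$
  fails at that world, so it is not derivable.
\end{remark}

\begin{remark}[Nominals]
  If $o$ is a nominal, that is, a symbol true at exactly one agent, and
  $q$ is an agent atom, then $o\land q$ and $o\land\neg q$ have no joint
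  model. So $\ALC$ with nominals, $\ALCO$, lacks the joint model
  property, and $\Cfive$ is incomplete over it by
  Remark~\ref{rem:necessary}. By Lemma~\ref{lem:joint} it also lacks the
  filtered model property, contrary to an example of \citet{HS23}; their
  theorems are unaffected. On the other hand, their Remark~11 observes
  that their translation extends the complexity bound beyond the full
  $\mu$-calculus to its hybrid version, which has nominals.
  Theorem~\ref{thm:upper} does not cover that extension.
\end{remark}

\section{Conclusions}

One elimination procedure on sets of subformulae accounts for the upper
complexity bound, completeness and the bounded model property of AGEL.
It gives models with at most $2^n$ worlds over every agent logic. Under
the joint model property, it also gives completeness of~$\Cfive$
relative to agent validity, and it transfers an \ExpTime{} upper bound
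from the agent logic to AGEL. For agent logics with nominals, no single
set of profiles need serve for all models. A natural next step is to
find axioms that exclude the sets of profiles that cannot occur
together, and to run the elimination over each remaining set.

\end{document}
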